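# Plant-Independent Concentration Bounds for Multivariable Self-Tuning Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We show that after a fixed number of steps, the least squares self-tuning regulator satisfies performance bounds that involve neither the plant parameters nor the initial state. For all-pole plants of order $p$ with $n$ outputs, this number is $\tau=O(n^2)$ for fixed $p$. From then on, the excess output variance is $O(n\tau/t)$ and the expected regret is at most $pn^2\log(T/\tau)+O(n\tau)$, with a sharp leading coefficient. The plant may be arbitrarily unstable, and the regulator uses no probing, projection or prior bound. For minimum phase plants with unknown zeros and known leading input coefficient, we prove a plant-independent polylogarithmic regret bound. This uses a dither of fixed duration, without which the statement is false.**

## I. INTRODUCTION

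The self-tuning regulator [2] fits a model by least squares and applies the minimum variance controller for that model. Its theory is mostly asymptotic. A stochastic gradient version was proved stable in [6]. Stability of the least squares version was established in [8] and its logarithm law in [7], while [12] recently treated an unknown input gain. These results hold almost surely for each fixed plant. Finite time regret bounds were obtained in [17] for a regulator modified by probing and clipping, with plant-dependent constants. For first order plants with bounded disturbances, [9] studied an $\ell_1$ analogue of the regulator and counted the steps at which the state fails to contract. That count is exponential in the dimension and depends on the initial data.

Rantzer [14] discovered a stronger property of the scalar plant $x_{t+1}=ax_t+u_t+w_t$. His bound on the excess variance applies after ten steps, decays as $1/t$, and is the same for every value of $a$. The proof rests on an estimation bound valid under every control law, and [14] proposed extending the analysis to several parameters.

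That route is now known to be blocked. In higher dimension, least squares can be inconsistent in open loop [15]. The usual self-normalized bound [1] contains a log-determinant, which grows with the plant parameters, and no nontrivial scale-invariant replacement holds in general beyond dimension one [3]. Moreover, large initial transients are unavoidable [4].

Here we prove that plant independence nevertheless holds in every dimension and for every order. We consider

$$y_{t+1}=\sum_{i=1}^pA_iy_{t+1-i}+u_t+\sum_{j=1}^qB_ju_{t-j}+w_t \tag{1}$$

with $y_t,u_t,w_t\in\mathbb R^n$. For $q=0$ and unit noise covariance, the unmodified regulator satisfies

$$\sup_{A_1,\dots,A_p}\ \sup_{\text{initial states}}\ \mathbb E|y_{t+1}|^2\le n+\frac{Cn^3}{t}\qquad\text{for }t\ge Cn^2,$$

where $C$ depends only on $p$ and two noise constants. The optimal cost for a known plant is $n$. To our knowledge, no such bound was previously available with more than one unknown parameter. The mechanism is specific to the closed loop: a large output can only follow a large gain of information, and a Gram matrix has only finitely many eigenvalues in which to store it.

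Section II fixes the setting. Section III bounds the settling time for arbitrary disturbances, given a lower bound on the Gram matrix, and section IV shows that the closed loop produces this lower bound by itself. The main results, Theorems 9 and 10, follow in section V.

## II. NOTATION AND PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Time intervals consist of integers. Write (1) as $y_{t+1}=\Theta\varphi_t+u_t+w_t$ for $t\ge0$, where

$$\varphi_t=(y_t;\dots;y_{t-p+1};u_{t-1};\dots;u_{t-q})\in\mathbb R^d,\qquad d=n(p+q).$$

Here $p\ge1$, $q\ge0$, and the deterministic vector $\varphi_0$ is arbitrary. The only assumption on the plant is that

$$\chi(z)=\det(I+B_1z+\dots+B_qz^q)=1+c_1z+\dots+c_{nq}z^{nq}$$

has no zeros in $|z|<1$. For $q=0$ this is no restriction.

The vectors $w_t$ are i.i.d. with a density, zero mean and identity covariance. For each unit vector $\xi$, the variable $\xi^Tw_t$ is assumed to be sub-Gaussian with variance proxy $\sigma^2$ and to have a density bounded by $\beta$. Standard Gaussian noise qualifies with $\sigma=\beta=1$.

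The analysis uses an auxiliary signal: $\zeta_t=y_t$ if $q=0$, and $\zeta_t=(y_t;w_{t-1})$ if $q\ge1$. With $\ell=p+nq$, put

$$\Phi_t=(\zeta_t;\dots;\zeta_{t-\ell+1})\in\mathbb R^D,\qquad G_t=\sum_{k=\ell}^{t-1}\Phi_k\Phi_k^T,\qquad V_t=\sum_{k=0}^{t-1}\varphi_k\varphi_k^T.$$

Then $\ell\le d\le D$, and $\Phi_t=\varphi_t$ when $q=0$. Fix a start-up time $s\ge2D$ and define

$$K=2\cdot4^{nq},\qquad \eta=\frac1{1024\ell^2},\qquad N=10^6\ell^3D,\qquad J=2\ell D+2,$$

$$s_1=s+JN,\qquad s_2=s_1+7\ell d.$$

For $t\ge s$ the controller is

$$u_t=-\widehat\Theta_t\varphi_t+v_t,\qquad \widehat\Theta_t=\sum_{k=0}^{t-1}(y_{k+1}-u_k)\varphi_k^T\,V_t^{-1}. \tag{2}$$

If $q=0$, then $v_t\equiv0$. If $q\ge1$, then $v_0,\dots,v_{s_1-1}$ is a dither, independent of the noise and satisfying the same assumptions, and $v_t=0$ for $t\ge s_1$.

Let $\mathcal F_t$ be generated by $w_k,v_k$ for $k<t$. For $t<s$, the input is $v_t$ plus an *arbitrary* $\mathcal F_t$-measurable vector. In particular, (2) may be used from time zero with a pseudo-inverse.

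*Proposition 1:* After a linear change of coordinates for $\varphi$, which is the identity if $q=0$, there is a matrix $M$ with $MM^T=I$ such that for $t\ge\ell$ and $\rho>0$

$$\varphi_t+c_1\varphi_{t-1}+\dots+c_{nq}\varphi_{t-nq}=M\Phi_t, \tag{3}$$

$$\lambda_{\min}(V_t)\ge\lambda_{\min}(G_t)/K, \tag{4}$$

$$1+\varphi_t^T(V_t+\rho I)^{-1}\varphi_t\le K\big(1+|\Phi_t|^2/\rho\big). \tag{5}$$

We use these coordinates throughout. They do not affect the input (2).

*Proposition 2:* For $t<s_1$ and each unit vector $\xi$, the conditional density of $\xi^T\zeta_{t+1}$ given $\mathcal F_t$ is at most $3\beta$. Moreover, $G_s$ and $V_s$ are almost surely invertible.

For $t\ge s$, let $S_t=\sum_{k<t}w_k\varphi_k^T$ and

$$\widetilde\Theta_t=\widehat\Theta_t-\Theta=S_tV_t^{-1},\qquad e_t=\widetilde\Theta_t\varphi_t,\qquad Q_t=S_tV_t^{-1}S_t^T,$$

$$\gamma_t=\varphi_t^TV_t^{-1}\varphi_t,\qquad \alpha_t=\frac{\gamma_t}{1+\gamma_t}.$$

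The closed loop is $y_{t+1}=w_t+v_t-e_t$. The classical least squares identities [10], [7] give $1+\gamma_t=\det V_{t+1}/\det V_t$, the bound $Q_t\preceq\sum_{k<t}w_kw_k^T$, and

$$Q_{t+1}-Q_t=w_tw_t^T-(1-\alpha_t)(w_t-e_t)(w_t-e_t)^T. \tag{6}$$

Since $|e_t|^2\le\|Q_t\|\gamma_t$, we have

$$|\zeta_{t+1}|^2\le W_t(1+\gamma_t), \tag{7}$$

where

$$W_t=4\big(|w_t|^2+|v_t|^2+\|Q_t\|\big)\le4\sum_{k\le t}\big(|w_k|^2+|v_k|^2\big).$$

*Proposition 3:* Define $\Lambda_t=s+\sum_{k=s}^{t-1}\alpha_k$ and $H_t=Q_t+\frac12\sum_{k=s}^{t-1}(1-\alpha_k)e_ke_k^T$. For $x>0$, with probability at least $1-e^{-x}$,

$$\|H_t\|\le16\sigma^2(\Lambda_t+3n+x)\qquad\text{for all }t\ge s.$$

*Proposition 4:* Let $\omega_k=(w_{k-1};\dots;w_{k-p})$. For a fixed set $\mathcal I\subset[p,T]$ and $x\ge np$, with probability at least $1-e^{-x}$,

$$\Big\|\sum_{k\in\mathcal I}(\omega_k\omega_k^T-I)\Big\|\le C\big(\sqrt{Tx}+x\big),$$

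where $C$ depends only on $p$ and $\sigma$.

The propositions are proved in the Appendix.

## III. A DETERMINISTIC SETTLING BOUND

The first result holds for every disturbance sequence.

*Theorem 5:* Let $s\le r<T$ and $R\ge2K\ell$. Suppose that $\lambda_{\min}(V_r)\ge1/(KR)$ and that $W_t\le R$ for $r\le t<T$. Then

$$|\Phi_t|\le R^{11d}\qquad\text{for }r+7\ell d\le t\le T. \tag{8}$$

Moreover, there is a set $\mathcal O\subset[r,T)$, omitting at most $28\ell d$ times, on which $|\Phi_t|\le R^2$. At most $5d/\eta$ times in $\mathcal O$ have $1+\gamma_t>2K\ell R^\eta$.

*Remark 1.* The size of the state at time $r$ does not appear. For $x_{t+1}=Ax_t+u_t+w_t$, the bound applies after $7n$ steps, however large $A$ and $x_r$ are. This is a fixed-time property in the sense of [13]. Its scalar prototype is the two-step estimate in the proof of [14, Theorem 6].

The proof uses a counting lemma. Roughly speaking, if each update adds at least $a_{j+1}/2$ to the logarithms of the eigenvalues lying below $e^{a_j}$, then there can only be $O(d)$ updates, however fast the levels $a_j$ decrease.

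*Lemma 6:* Let $I\preceq U_0\preceq\dots\preceq U_k$ be symmetric $d\times d$ matrices and let $a_0\ge\dots\ge a_k>0$. Suppose for all $j<k$ that

$$\frac{\det U_{j+1}}{\det U_j}\ge e^{d+a_{j+1}/2}\,\frac{\det(U_{j+1}+e^{a_j}I)}{\det(U_j+e^{a_j}I)}. \tag{9}$$

Then $k<7d$.

*Proof.* The potential $\Psi_j=\operatorname{tr}U_j^{-1/a_j}$ lies in $(0,d]$. We show that it drops by more than $1/7$ at each step.

Fix $j$ and put $\mu=e^{a_j}$. Let $\lambda_i\le\lambda_i'$ be the ordered eigenvalues of $U_j$ and $U_{j+1}$, and let $\delta_i=\log(\lambda_i'/\lambda_i)$. By (9),

$$\sum_i\Big[\delta_i-\log\frac{\lambda_i'+\mu}{\lambda_i+\mu}\Big]\ge d+\frac{a_{j+1}}2.$$

Each bracket is at most $\delta_i$. It is also at most $\log(1+\mu/\lambda_i)$, which is less than one if $\lambda_i>\mu$. Hence $\sum_{\lambda_i\le\mu}\delta_i\ge a_{j+1}/2$.

Since $\lambda_i\ge1$ and $a_{j+1}\le a_j$,

$$\lambda_i^{-1/a_j}-(\lambda_i')^{-1/a_{j+1}}\ge\lambda_i^{-1/a_j}\big(1-e^{-\delta_i/a_{j+1}}\big)\ge0.$$

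For $\lambda_i\le\mu$, the factor $\lambda_i^{-1/a_j}$ is at least $e^{-1}$. Subadditivity of $1-e^{-x}$ gives

$$\Psi_j-\Psi_{j+1}\ge e^{-1}(1-e^{-1/2})>1/7.\qquad\square$$

*Proof of Theorem 5.* Put $\rho=R^3$ and, for $r\le t\le T$,

$$\bar\gamma_t=\varphi_t^T(V_t+\rho I)^{-1}\varphi_t,\qquad \Delta_t=\det(I+\rho V_t^{-1}),$$

$$m_t=\max\{\rho,|\zeta_t|^2,\dots,|\zeta_{t-\ell+1}|^2\},\qquad z_t=\Delta_tm_t.$$

The sequence $\Delta_t$ is nonincreasing, with $1\le\Delta_t\le(1+KR^4)^d\le R^{5d}$. The determinant identity gives

$$\Delta_{t+1}(1+\gamma_t)=\Delta_t(1+\bar\gamma_t). \tag{10}$$

By (5), $1+\bar\gamma_t\le2K\ell m_t/\rho\le m_t/R^2$. Together with (7) and (10), this yields

$$\Delta_{t+1}|\zeta_{t+1}|^2\le R\Delta_t(1+\bar\gamma_t)\le z_t/R. \tag{11}$$

Consequently $z_t$ is nonincreasing, and

$$m_{t+\ell}>\rho\quad\Longrightarrow\quad z_{t+\ell}\le z_t/R. \tag{12}$$

Suppose that $r+7\ell d\le T$. We claim that

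$$z_{r+7\ell d}\le R^{20d}. \tag{13}$$

For $0\le j\le7d$, set $U_j=I+V_{r+j\ell}/\rho$ and $a_j=\log z_{r+j\ell}$. The ratio $\det U_{j+1}/\det U_j$ is the product of $1+\bar\gamma_t$ over the block $r+j\ell\le t<r+(j+1)\ell$. The maximum defining $m_{r+(j+1)\ell}$ is either $\rho$ or $|\zeta_{t+1}|^2$ for some $t$ in this block. In both cases, using the first inequality of (11) in the second,

$$e^{a_{j+1}}\le R^{5d+3}\det U_{j+1}/\det U_j.$$

Within the block, $|\Phi_t|^2\le\ell e^{a_j}$. Applying (5) with $\rho(1+e^{a_j})$ in place of $\rho$ therefore gives

$$e^d\,\frac{\det(U_{j+1}+e^{a_j}I)}{\det(U_j+e^{a_j}I)}\le e^d(2K)^\ell\le R^{2d}.$$

If (13) failed, then $e^{a_{j+1}/2}\ge R^{10d}\ge R^{7d+3}$ for all $j<7d$. The last two displays would then imply (9) with $k=7d$, contradicting Lemma 6. This proves (13), and (8) follows from $|\Phi_t|^2\le\ell z_t$.

Let $\mathcal O$ consist of the times in $[r,T)$ with $m_t=\rho$. On this set, $|\Phi_t|^2\le\ell R^3\le R^4$. By (12), (13) and $z_t\ge1$, each residue class modulo $\ell$ contains at most $20d$ times $t\ge r+7\ell d+\ell$ outside $\mathcal O$. So $\mathcal O$ omits at most $28\ell d$ times.

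On $\mathcal O$, (10) gives $1+\gamma_t\le2K\ell\,\Delta_t/\Delta_{t+1}$. The ratios $\Delta_t/\Delta_{t+1}$ are at least one and have product at most $R^{5d}$, so at most $5d/\eta$ of them exceed $R^\eta$. □

## IV. FINITE TIME EXCITATION BOUNDS

Theorem 5 needs a plant-independent lower bound on the Gram matrix, and noise alone does not provide one. For example, let $y_{k+1}=ay_k+w_k$ in $\mathbb R^2$. For fixed $t$, the vectors $y_0,\dots,y_t$ lie within $O(1/a)$ of a line, so $\lambda_{\min}(V_{t+1})\to0$ as $a\to\infty$. The feedback (2) prevents this.

For $T\ge s_1$, define

$$R_T^*=\max\{2K\ell,\ 1/\lambda_{\min}(G_{s_1}),\ W_s,\dots,W_T\}.$$

*Theorem 7:* There is $\kappa\ge1$, depending only on $\ell,\sigma,\beta$, such that for $T\ge s_1$ and $R\ge(KT)^\kappa$,

$$\mathbb P[R_T^*>R]\le R^{-100d}.$$

*Remark 2.* By (4) and Theorem 5,

$$|\Phi_t|\le(R_T^*)^{11d}\qquad\text{for }s_2\le t\le T+1. \tag{14}$$

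Thus the output already has plant-independent moment bounds from time $s_2$ on.

The next lemma combines a small-ball estimate with a covering argument, as in [16]. There is an additional difficulty: a tiny coefficient on a large recent output can cancel the noise in an older output. A spectral gap excludes this.

Split vectors in $\mathbb R^D$ into $\ell$ blocks in the same way as $\Phi_t$. For a matrix $P$, let $P^{[i]}$ be the principal submatrix formed by the first $i$ blocks. Put $h_0=\max\{5,(72\beta)^2\}$.

*Lemma 8:* Let $r+N\le s_1$, and let $0\prec P\preceq I$, $Y\ge1$ and $h\ge h_0$ be $\mathcal F_r$-measurable. Suppose that none of $P^{[1]},\dots,P^{[\ell]}$ has an eigenvalue in $(h^{-8\ell}Y^{-2},h^{-2})$. Call $t\in[r+\ell,r+N)$ *admissible* if

$$|\Phi_t|\le Y\qquad\text{and}\qquad\Phi_t^TP\Phi_t\le h^2.$$

Then the following holds outside an event of conditional probability at most $h^{-N/8}$. If at least $N/2$ times are admissible, then every unit vector $\theta$ with $\theta^TP^{-1}\theta\le4$ satisfies $\theta^TG_{r+N}\theta\ge h^{-8\ell}$.

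*Proof.* Condition on $\mathcal F_r$ and put $\epsilon_i=h^{4(i-\ell)}$. Let $M_i$ consist of the first $i$ block rows of $P^{1/2}$, so that $\|M_i\|\le1$ and $M_iM_i^T=P^{[i]}$. Let $\mathcal L_i$ be the sum of the eigenspaces of $M_i^TM_i$ with eigenvalues at most $(\epsilon_0/Y)^2$. Set $M_0=0$ and $\mathcal L_0=\mathbb R^D$. The gap assumption gives

$$\operatorname{dist}(\xi,\mathcal L_i)\le h|M_i\xi|\qquad\text{for all }\xi. \tag{15}$$

For $i=1,\dots,\ell$, take an $\epsilon_0$-net of the ball of radius two in $\mathcal L_{i-1}$, with at most $(5/\epsilon_0)^D\le h^{5\ell D}$ points. Consider a net point $\xi'$ for which the $i$th block of $\theta'=P^{1/2}\xi'$ satisfies $|\theta_i'|\ge h^2\epsilon_{i-1}$. For $t\in[r+\ell,r+N)$, the event

$$\Big|\sum_{j\ge i}(\theta_j')^T\zeta_{t-j+1}\Big|\le3h\epsilon_{i-1} \tag{16}$$

belongs to $\mathcal F_{t-i+1}$. By Proposition 2, its probability given $\mathcal F_{t-i}$ is at most $18\beta/h$. So the probability that (16) occurs at least $N/2$ times is at most $2^N(18\beta/h)^{N/2}\le h^{-N/4}$. The union of these events over $i$ and $\xi'$ has probability at most $h^{6\ell D-N/4}\le h^{-N/8}$. We work outside this union.

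Suppose that $\theta$ violates the conclusion, so that $|\theta^T\Phi_t|\le\epsilon_0$ at all admissible times. Put $\xi=P^{-1/2}\theta$, which has norm at most two. We show by induction that $\operatorname{dist}(\xi,\mathcal L_i)\le\epsilon_i$. This is trivial for $i=0$.

Given the bound for $i-1$, choose a net point $\xi'\in\mathcal L_{i-1}$ with $|\xi-\xi'|\le2\epsilon_{i-1}$. At admissible times,

$$|(\theta')^T\Phi_t|\le\epsilon_0+2h\epsilon_{i-1}.$$

The first $i-1$ blocks of $\theta'$ have norm $|M_{i-1}\xi'|\le2\epsilon_0/Y$, so they contribute at most $2\epsilon_0$ to this product. Hence (16) holds at every admissible time, which forces $|\theta_i'|<h^2\epsilon_{i-1}$. Therefore

$$|M_i\xi|\le2\epsilon_{i-1}+2\epsilon_0+h^2\epsilon_{i-1}\le h^3\epsilon_{i-1},$$

and (15) completes the induction step.

For $i=\ell$, the last display says that $1=|\theta|\le1/h$, a contradiction. □

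*Proof of Theorem 7.* By convexity, a sum $X$ of $k$ squared sub-Gaussian variables with variance proxy $\sigma^2$ satisfies $\mathbb Ee^{X/(4\sigma^2k)}\le\sqrt2$. The Chernoff bound gives

$$\mathbb P\Big[\max_{s\le t\le T}W_t>R^\eta\Big]\le\sqrt2\exp\Big(-\frac{R^\eta}{64\sigma^2nT}\Big).$$

Take $\kappa=C/\eta$ with $C$ large in terms of $\sigma$ and $\beta$. Since $n\le T$ and $d/\eta\le T$, this probability is then at most $R^{-100d}/2$, and $R^\eta\ge\max\{2K\ell,h_0\}$.

Put $t_j=s+jN$ and $R_j=1/\lambda_{\min}(G_{t_j})$ for $0\le j\le J$. The sequence $R_j$ is nonincreasing. For each $j<J$, on the event $R_j>R$, apply Lemma 8 with $r=t_j$ and the following choices:

(A) $P=I$ and $Y=h=R_j^{2\eta}$.

(B) $P=P_j:=(I+G_{t_j})^{-1}$, $Y=R_j^2$, and each power of two $h\ge R$ for which the gap assumption holds.

The exceptional events have total probability at most

$$J\big(R^{-\eta N/4}+2R^{-N/8}\big)\le R^{-100d}/2.$$

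Suppose that none of them occurs, that $W_t\le R^\eta$ for $s\le t\le T$, and that $R_J>R$. It suffices to derive a contradiction. By (4), Theorem 5 applies on $[t_j,t_{j+1})$ with $R_j$ in place of $R$. Let $\mathcal O_j$ be the resulting set.

*Step 1: $R_j$ decreases rapidly.* By Theorem 5 and (7), all but $28\ell d+5d/\eta$ times in $[t_j,t_{j+1})$ satisfy $|\zeta_{t+1}|^2\le R_j^{3\eta}$. Hence $|\Phi_t|^2\le R_j^{4\eta}$ for at least

$$N-\ell-\ell(28\ell d+5d/\eta)\ge N/2$$

times in $[t_j+\ell,t_{j+1})$. Choice (A) gives $R_{j+1}\le R_j^{16\ell\eta}$, that is,

$$R_{j+1}^{64\ell}\le R_j\qquad\text{for all }j<J. \tag{17}$$

This alone would leave a dependence on $\log\log R_0$. The remaining steps remove it.

*Step 2: A spectral gap appears.* Let $\nu_{ij}$ be the number of eigenvalues of $P_j^{[i]}$ that are at most $R_j^{-5}$. As $j$ grows, the matrices decrease and the threshold increases, so $\nu_{ij}$ is nondecreasing. Since $\sum_i\nu_{ij}\le\ell D$ and $J=2\ell D+2$, some $j\le J-2$ has $\nu_{ij}=\nu_{i,j+2}$ for all $i$. Fix this $j$.

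Every ordered eigenvalue of $P_j^{[i]}$ that exceeds $R_j^{-5}$ then corresponds to an eigenvalue of $P_{j+2}^{[i]}$ that exceeds $R_{j+2}^{-5}$. Since $P_j\succeq P_{j+2}$, no $P_j^{[i]}$ has an eigenvalue in $(R_j^{-5},R_{j+2}^{-5}]$.

Let $h$ be the power of two in $[R_{j+2}^3,2R_{j+2}^3)$. By (17),

$$h^{8\ell}\le R_{j+2}^{32\ell}\le R_{j+1}^{1/2}\le R_j. \tag{18}$$

Thus $h^{-8\ell}R_j^{-4}\ge R_j^{-5}$ and $h^{-2}\le R_{j+2}^{-5}$, so the gap assumption in (B) holds.

*Step 3: The gap contradicts the rapid decrease.* Take $t\in\mathcal O_j$. Let $\lambda_i$ and $\lambda_i'$ be the increasingly ordered eigenvalues of $U=I+G_{t_j}$ and $U+\Phi_t\Phi_t^T$. Then

$$1+\Phi_t^TP_j\Phi_t=\prod_i\lambda_i'/\lambda_i.$$

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues below $R_j^5$. Since $U+\Phi_t\Phi_t^T\preceq I+G_{t_{j+2}}$, Step 2 gives $\lambda_k'<R_{j+2}^5$. Rank one interlacing gives $\lambda_i'\le\lambda_{i+1}$, so

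$$\prod_{i\le k}\frac{\lambda_i'}{\lambda_i}\le\frac{\lambda_k'}{\lambda_1}\le R_{j+2}^5.$$

The increments $\lambda_i'-\lambda_i$ are nonnegative and sum to $|\Phi_t|^2\le R_j^4$. The remaining factors therefore have product at most $\exp(R_j^4/R_j^5)\le e$.

Hence $\Phi_t^TP_j\Phi_t\le eR_{j+2}^5\le h^2$. Every $t\in\mathcal O_j$ with $t\ge t_j+\ell$ is thus admissible for (B), and there are at least $N/2$ such times.

By Lemma 8, $\theta^TG_{t_{j+1}}\theta\ge h^{-8\ell}$ for unit vectors with $\theta^TG_{t_j}\theta\le3$. For all other unit vectors the same bound is trivial. So $R_{j+1}\le h^{8\ell}\le R_{j+1}^{1/2}$ by (18), which is impossible because $R_{j+1}>1$. □

## V. REGRET BOUNDS FOR SELF-TUNING CONTROL

For $t\ge s_1$, the excess variance is $\mathbb E|y_{t+1}|^2-n=\mathbb E|e_t|^2$. We can now state the main results.

*Theorem 9:* Let $q=0$. There are constants $C_0$ and $C$, depending only on $p,\sigma,\beta$, such that the following holds with $\tau=\lceil C_0(s+n^2)\rceil$. For every plant, initial state and start-up law, and all $t,T\ge\tau$,

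$$\mathbb E\|\widehat\Theta_t-\Theta\|^4\le C\tau^2/t^2, \tag{19}$$

$$\mathbb E|y_{t+1}|^2\le n+Cn\tau/t, \tag{20}$$

$$\sum_{k=\tau}^{T-1}\big(\mathbb E|y_{k+1}|^2-n\big)\le pn^2\log(T/\tau)+Cn\tau. \tag{21}$$

*Remark 3.* The choice $s=2pn$ gives the bound in the introduction. The control law is invariant under linear changes of the output coordinates. The theorem therefore also covers an unknown positive definite noise covariance, in whitened coordinates, and a known invertible input matrix.

*Theorem 10:* Let $q\ge1$. There is a constant $C$, depending only on $n,p,q,s,\sigma,\beta$, such that for every plant satisfying the assumption on $\chi$, every initial state and start-up law, and all $T\ge s_2$,

$$\sum_{t=s_2}^{T}\big(\mathbb E|y_{t+1}|^2-n\big)\le C(\log T)^{23d}.$$

*Remark 4.* No coprimeness or stability margin is assumed, and zeros may lie on the unit circle. The bound concerns the output only. The input required for minimum variance control depends on the plant even when the plant is known.

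Until the proof of Theorem 10, let $q=0$ and let $C$ denote constants depending only on $p,\sigma,\beta$.

*Lemma 11:* If $C_0$ is large enough, then for each $T\ge\tau$ there is an event $\mathcal G_T$ such that $\mathbb E[(R_T^*)^{50d};\mathcal G_T^c]\le T^{-8}$ and, on $\mathcal G_T$,

$$\|V_T^{-1}\|\le\frac{1+C(\tau/T)^{1/8}}T,\qquad |\varphi_T|\le C\Big(1+\sum_{k<T}2^{-(T-k)/p}|w_k|\Big). \tag{22}$$

*Proof.* Put $\epsilon=((s+n^2)/T)^{1/2}$, $R=(2T)^\kappa$ and $T_0=\lceil T/2\rceil$. Then $s_2+d\log R\le C\epsilon T$. The constants in this proof do not depend on $C_0$, and $\epsilon\le C_0^{-1/2}$, so we may assume that $\epsilon$ is small.

The event $\mathcal G_T$ is defined by three requirements. The first two are that $R_T^*\le R$ and that the bound of Proposition 3 holds with $x=100d\log R$.

Under these requirements, apply Theorem 5 with $r=s_1$. For $t\in\mathcal O$,

$$V_t\succeq R^{-1}I+\sum_{k\in\mathcal O,\,k<t}\varphi_k\varphi_k^T.$$

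Telescoping the determinants of the right hand side gives $\sum_{t\in\mathcal O}\log(1+\gamma_t)\le d\log(1+TR^5)$. Since $\alpha_t\le\min\{1,\log(1+\gamma_t)\}$, we obtain

$$\Lambda_T\le s_1+28pd+d\log(1+TR^5)\le C\epsilon T,\qquad \max_{s\le t\le T}\|H_t\|\le C\epsilon T. \tag{23}$$

Call $k\in[p,T)$ *bad* if $k<s+p$ or one of $\gamma_{k-1},\dots,\gamma_{k-p}$ exceeds one. There are at most $s+2p\Lambda_T\le C_1\epsilon T$ bad times.

The third requirement is that for $t\in\{T_0,T\}$, every set $\mathcal I\subset[p,t)$ omitting at most $C_1\epsilon T$ times satisfies

$$\Big\|\sum_{k\in\mathcal I}(\omega_k\omega_k^T-I)\Big\|\le C\epsilon^{1/4}T.$$

There are at most $\exp(C\sqrt\epsilon\,T)$ such sets. Proposition 4, with $x$ a large multiple of $\sqrt\epsilon\,T$, shows that this requirement fails with probability at most $R^{-100d}$.

Thus $\mathbb P[\mathcal G_T^c]\le3R^{-100d}$. Integrating the tail bound of Theorem 7 gives

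$$\mathbb E[(R_T^*)^{50d};\mathcal G_T^c]\le3R^{-50d}+2R^{-50d}\le T^{-8}.$$

Now work on $\mathcal G_T$. For $t\in\{T_0,T\}$, let $\mathcal I$ be the set of times in $[p,t)$ that are not bad. On this set, $\omega_k-\varphi_k=(e_{k-1};\dots;e_{k-p})$. For a unit vector $\theta$, the Cauchy-Schwarz inequality and (23) give

$$\sum_{k\in\mathcal I}\big(\theta^T(\varphi_k-\omega_k)\big)^2\le p\sum_{i=1}^p\sum_{k\in\mathcal I}(\theta_i^Te_{k-i})^2\le4p\|H_T\|\le C\epsilon T.$$

By the triangle inequality, $\lambda_{\min}(V_t)\ge t-C\epsilon^{1/4}T$. With $t=T$, this proves the first bound in (22).

With $t=T_0$, it shows that $V_k\succeq(T/4)I$ for $T_0\le k\le T$. For these $k$,

$$\|\widetilde\Theta_k\|^2\le4\|H_k\|/T\le C\epsilon\le1/(4p),$$

and hence $|y_{k+1}|\le|w_k|+\frac12\max_{0\le i<p}|y_{k-i}|$. By induction,

$$|y_t|\le2^{-(t-T_0)/p}|\varphi_{T_0}|+\sum_{k=T_0}^{t-1}2^{-(t-1-k)/p}|w_k|\qquad\text{for }T_0-p<t\le T.$$

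Since $T_0\ge s_2$, (14) gives $|\varphi_{T_0}|\le R^{11d}\le e^{C\epsilon T}$. The first term is therefore at most one for $t>T-p$, which proves the second bound in (22). □

*Proof of Theorem 9.* We have $\|\widetilde\Theta_t\|^2\le\|Q_t\|\|V_t^{-1}\|\le(R_t^*)^2$. Together with (14), this shows that $|\varphi_t|^4$, $\|\widetilde\Theta_t\|^4$ and $|e_t|^2$ are all at most $(R_t^*)^{50d}$. Their expectations over $\mathcal G_t^c$ are thus at most $t^{-8}$.

Since $\mathbb E|w_k|^8\le Cn^4$, Lemma 11 gives

$$\mathbb E[|\varphi_t|^8;\mathcal G_t]\le Cn^4,\qquad \mathbb E|\varphi_t|^4\le Cn^2\qquad\text{for }t\ge\tau. \tag{24}$$

Write $\widetilde\Theta_t=S_\tau V_t^{-1}+(S_t-S_\tau)V_t^{-1}$. Because $V_\tau\preceq V_t$, on $\mathcal G_t$ we have

$$\|\widetilde\Theta_t\|^2\le C\|Q_\tau\|/t+C\|S_t-S_\tau\|^2/t^2.$$

Proposition 4 and $Q_\tau\preceq\sum_{k<\tau}w_kw_k^T$ give $\mathbb E\|Q_\tau\|^2\le C\tau^2$. Burkholder's inequality in the Frobenius norm and (24) give

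$$\mathbb E\|S_t-S_\tau\|^4\le C\,\mathbb E\Big(\sum_{k=\tau}^{t-1}|w_k|^2|\varphi_k|^2\Big)^2\le Cn^4t^2.$$

As $n^2\le\tau$, this proves (19). The Cauchy-Schwarz inequality with (19) and (24) then gives (20).

For (21), take traces and expectations in (6):

$$\mathbb E\operatorname{tr}Q_{t+1}-\mathbb E\operatorname{tr}Q_t=n\,\mathbb E\alpha_t-\mathbb E(1-\alpha_t)|e_t|^2.$$

Summing and using $\mathbb E\operatorname{tr}Q_\tau\le n\tau$, we get

$$\sum_{t=\tau}^{T-1}\mathbb E|e_t|^2\le n\tau+\sum_{t=\tau}^{T-1}\big(n\,\mathbb E\alpha_t+\mathbb E\alpha_t|e_t|^2\big). \tag{25}$$

We have $\mathbb E|\varphi_t|^2\le d(1+C\tau/t)$, by (20) for $t\ge\tau+p$ and by (24) for $\tau\le t<\tau+p$. Since $\alpha_t\le\min\{1,\|V_t^{-1}\||\varphi_t|^2\}$, the bounds (19), (22) and (24) imply

$$\mathbb E\alpha_t\le\frac dt\big(1+C(\tau/t)^{1/8}\big),\qquad \mathbb E\alpha_t|e_t|^2\le\frac{Cn^2\tau}{t^2}.$$

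The right hand side of (25) is therefore at most $n\tau+nd\log(T/\tau)+Cn^2$. With $d=pn$, this is (21). □

*Proof of Theorem 10.* Constants may now depend on $n,p,q,s,\sigma,\beta$. We first bound $\Lambda_{T+1}$. For $t\ge s_2$, solving the recursion (3) gives

$$\varphi_t=\sum_{k=0}^{t-s_2}g_kf_{t-k},\qquad f_t=M\Phi_t-\sum_{k>t-s_2}c_k\varphi_{t-k},$$

where $\sum_kg_kz^k=1/\chi(z)$. The assumption on $\chi$ implies $|g_k|\le(k+1)^{nq}$.

Let $|x|_*^2=x^TV_{s_2}^{-1}x$. Then $|\varphi_k|_*\le1$ for $k<s_2$, so (4) and (14) give

$$|f_t|_*\le2^{nq}+\sqrt{KR_T^*}\,(R_T^*)^{11d}\qquad\text{for }s_2\le t\le T.$$

Hence $|\varphi_t|_*\le(TR_T^*)^C$ on this interval, and

$$\Lambda_{T+1}\le s_2+\log\frac{\det V_{T+1}}{\det V_{s_2}}\le s_2+d\log\Big(1+\sum_{t=s_2}^T|\varphi_t|_*^2\Big)\le C\log(TR_T^*).$$

Define

$$L=\Lambda_{T+1}+\max_{s\le t\le T+1}\|H_t\|+\max_{t\le T}\big(|w_t|^2+|v_t|^2\big).$$

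Theorem 7, Proposition 3 and sub-Gaussianity give $\mathbb P[L>C(\log T+x)]\le Ce^{-x}$ for $x>0$. Thus $\mathbb EL^{23d}\le C(\log T)^{23d}$.

Since $Q_t\preceq H_t$, we have $W_t\le4L$ for $s\le t\le T$. Therefore $R_T^*\le Z:=\max\{R_{s_1}^*,4L\}$. By (14), $|e_t|=|w_t-y_{t+1}|\le2Z^{11d}$ for $s_2\le t\le T$. Splitting each $|e_t|^2$ with the weights $1-\alpha_t$ and $\alpha_t$ gives

$$\sum_{t=s_2}^T|e_t|^2\le2\operatorname{tr}H_{T+1}+4Z^{22d}\Lambda_{T+1}\le CZ^{23d}.$$

Finally, $\mathbb E(R_{s_1}^*)^{23d}\le C$ by Theorem 7, and the result follows. □

The next proposition shows which features of the two theorems are necessary.

*Proposition 12:*

(a) For $q=0$ and each fixed plant, $\liminf_{t\to\infty}t\,\mathbb E|e_t|^2\ge pn^2$. Hence the leading coefficient in (21) is sharp.

(b) Let $y_{t+1}=Ay_t+u_t+w_t$ with $y_0=0$. For every causal controller that does not know $A$, we have $\sup_A\mathbb E|y_{t+1}|^2=\infty$ for $1\le t\le n$.

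(c) Let $n=p=q=1$ and omit the dither. For every $t\ge5$, the supremum of $\mathbb Ey_t^2$ over initial states and start-up laws is infinite, even for $\Theta=0$.

(d) Let $y_{t+1}=2y_t+bu_t+w_t$ be scalar with $y_0=0$. Every causal controller that does not know $b$ has $\sup_{b\ne0}\mathbb Ey_t^2\ge4^{t-1}$ for $t\ge1$.

## VI. CONCLUSIONS AND EXTENSIONS

The plant independence found in [14] is a general property of least squares self-tuning control. The height of the initial transient depends on the plant, for any controller. Its duration, and the performance afterwards, can be bounded using only the model orders and the noise constants.

Several questions remain open. For all-pole plants of fixed order, the settling time lies between $n$ and $Cn^2$. The quadratic term comes from Theorem 7, since Theorem 5 needs only a linear number of steps. The numerical constants are large, and we do not expect the exponent in Theorem 10 to be sharp.

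The proofs concern plain least squares, as in [14]. They do not cover a regularized estimate, whose initial bias depends on the plant. Finally, Proposition 12(d) rules out a completely unknown input gain, but it leaves open the case of an unknown gain with a known lower bound.

## APPENDIX: PROOFS AND REFERENCES

*Proof of Proposition 1.* Filtering by a characteristic polynomial is a known device; see [11] and [5].

Let $z$ act as the backward shift and put $B(z)=I+\sum_jB_jz^j$. For $q=0$, take $M=I$. For $q\ge1$, the plant equation expresses $B(z)u_k$ linearly in $\zeta_{k+1},\dots,\zeta_{k+1-p}$. Multiplying by the adjugate of $B(z)$, which has degree at most $(n-1)q$, shows that $\chi(z)\varphi_t=M\Phi_t$ for a fixed matrix $M$.

This identity holds for arbitrary sequences $y,u$ when $w$ is defined by (1). Since $\chi(0)=1$, the entries of $\varphi_t$ can be chosen recursively to give $\chi(z)\varphi_t$ any prescribed value. So $M$ has full row rank. Replacing $\varphi$ by $(MM^T)^{-1/2}\varphi$ gives (3) with $MM^T=I$.

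The location of the zeros of $\chi$ implies $1+\sum_k|c_k|\le2^{nq}$. For a unit vector $\theta$, the triangle inequality gives

$$\lambda_{\min}(G_t)\le\sum_{k=\ell}^{t-1}(\theta^TM\Phi_k)^2\le4^{nq}\,\theta^TV_t\theta,$$

which proves (4).

In the norm defined by $(V_t+\rho I)^{-1}$, each earlier regressor has length at most one. By (3), $\varphi_t$ then has length at most $2^{nq}-1+|\Phi_t|/\sqrt\rho$. Squaring gives (5). □

*Proof of Proposition 2.* Given $\mathcal F_t$, the vector $\zeta_{t+1}$ is a translate of $w_t$ if $q=0$, and of $(w_t+v_t;w_t)$ if $q\ge1$. In the second case, its projection on a unit vector $(a;b)$ is a translate of $(a+b)^Tw_t+a^Tv_t$. One of $|a+b|$ and $|a|$ is at least $1/3$, which gives the density bound.

The vectors $\zeta_1,\dots,\zeta_{s-1}$ have a joint density, and $\det G_s$ is a polynomial in them. To see that it is not the zero polynomial, let $\zeta_{j\ell}$ be the $j$th unit vector for $j\le D/\ell$, and let all other $\zeta_k$ vanish. Then $\Phi_\ell,\dots,\Phi_{\ell+D-1}$ are the $D$ unit vectors. Hence $G_s$ is almost surely invertible, and so is $V_s$ by (4). □

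*Proof of Proposition 3.* This is an exponential form of the energy estimate in [10] and [7]. Fix a unit vector $\xi$ and put $X_t=\xi^TH_t\xi$, $w=\xi^Tw_t$, $f=\xi^Te_t$ and $c=1/(8\sigma^2)$. By (6),

$$X_{t+1}-X_t=\alpha_tw^2+(1-\alpha_t)(2wf-f^2/2).$$

Sub-Gaussianity gives $\mathbb Ee^{2cw^2}\le\sqrt2$. Conditionally on $\mathcal F_t$, Jensen's inequality and the sub-Gaussian bound therefore yield

$$\mathbb Ee^{2c\alpha_tw^2}\le2^{\alpha_t/2},\qquad \mathbb Ee^{2c(1-\alpha_t)(2wf-f^2/2)}\le e^{-c\alpha_t(1-\alpha_t)f^2}\le1.$$

By the Cauchy-Schwarz inequality, $\exp(cX_t-\Lambda_t)$ is a supermartingale for $t\ge s$. Its initial mean is at most one, since $X_s\le\sum_{k<s}(\xi^Tw_k)^2$.

Apply the maximal inequality at level $e^{3n+x}$ to each point of a $1/4$-net of the unit sphere with at most $9^n$ points. The result follows because $\|H_t\|$ is at most twice the maximum of $X_t$ over the net. □

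*Proof of Proposition 4.* By [18, Theorem 5.39 and Remark 5.40], $m$ independent isotropic sub-Gaussian vectors $X_i\in\mathbb R^k$ satisfy

$$\Big\|\sum_i(X_iX_i^T-I)\Big\|\le C\big(\sqrt{m(k+x)}+k+x\big)$$

with probability at least $1-2e^{-x}$, where $C$ depends only on the variance proxy. Apply this to each residue class of $\mathcal I$ modulo $p$, with $x+\log(2p)$ in place of $x$. □

*Proof of Proposition 12.* (a) By (20), $\mathbb E|\varphi_t-\omega_t|^2\to0$. Hence, in probability, $V_t/t\to I$ and

$$t^{-1/2}\Big(S_t-\sum_{k=p}^{t-p-1}w_k\omega_k^T\Big)\to0.$$

The sum is independent of $\omega_t$. By the martingale central limit theorem, after division by $\sqrt t$ it converges in law to a standard Gaussian $n\times d$ matrix $\Gamma$. Thus $\sqrt t\,e_t$ converges in law to $\Gamma\omega$, where $\omega$ is an independent copy of $\omega_p$. Since $\mathbb E|\Gamma\omega|^2=nd$, Fatou's lemma gives the claim.

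(b) Give $A$ independent $\mathcal N(0,a^2)$ entries. Condition on the noise, on any randomization in the controller, and successively on $Ay_1,\dots,Ay_{t-1}$. These determine $y_t$ and $u_t$, while $A$ retains its original law on the orthogonal complement of $\mathcal L=\operatorname{span}\{y_1,\dots,y_{t-1}\}$. Therefore

$$\mathbb E|y_{t+1}|^2\ge na^2\,\mathbb E\operatorname{dist}(y_t,\mathcal L)^2\ge na^2.$$

The last step holds because $\dim\mathcal L<n$ and $y_t$ contains the fresh noise $w_{t-1}$. Now let $a\to\infty$.

(c) Fix $k\ge2$. Take $y_0=\epsilon^{1/2-k}$, $u_{-1}=0$, $u_0=\epsilon$ and $u_1=0$, and use the regulator from time two. As $\epsilon\to0$, the scaled regressors $(y_t/y_0;u_{t-1}/\epsilon)$ at times zero and one tend to the two unit vectors. As long as those at times $2,\dots,t-1$ tend to zero,

$$u_t=-(w_0+o(1))\,y_t/y_0-(w_1+o(1))\,u_{t-1}/\epsilon.$$

Almost surely $w_0w_1\ne0$, and $y_2=w_1$. By induction, $|u_t|$ has exact order $\epsilon^{k+3/2-t}$ for $2\le t\le k+2$. Hence $|y_{k+3}|=|u_{k+2}+w_{k+2}|\to\infty$, and Fatou's lemma applies.

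(d) Translation is continuous in $L^1$, so as $b\to0$ the law of $(y_1,\dots,y_t)$ converges in total variation to its law for $b=0$. Under that law, $\mathbb Ey_t^2\ge4^{t-1}$. The claim follows from Fatou's lemma. □
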